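# Blocked Randomized Low Rank Approximation: Exponential Growth of a Rounding Error with Sufficiently Many Power Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of rounding on a randomized low rank approximation can be measured by comparing the computed residual norm with the one that exact arithmetic gives for the same test matrices. For the blocked fixed-precision algorithm with $q$ power steps per block, Connolly, Higham, and Pranesh bound the excess by the unit roundoff $u$ times a polynomial in the dimensions. We show that no such bound holds, in either the worst-case or the probabilistic model of rounding, once $q$ exceeds an absolute constant. For suitable geometrically decaying singular values, and block size at least logarithmic in the dimension, a perturbation of one entry of the first test matrix grows exponentially with the number of blocks. For each fixed large $q$ and all small $u$, this gives a matrix of order $O(\log(1/u)\log\log(1/u))$ on which one rounding error changes a relative residual norm by $u^{\Theta(1/q)}$ with high probability. The lower bound on the absolute difference from the run with exact Gaussian test matrices also holds for round to nearest. We do not estimate the threshold for $q$, and the cases $q=1,2$ remain open.

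**Key words.** randomized algorithms, low rank matrix approximation, power iteration, deflation, rounding error analysis, forward instability, lower bounds

**AMS subject classifications.** 65G50, 65F55, 68W20

## 1. Introduction.

Randomized sampling is a standard way to approximate a matrix $A\in\mathbb R^{m\times n}$, $m\ge n$, by one of low rank [6]. When the rank is not known in advance, the approximation is built a block at a time. Algorithm 1.1 is the method of Martinsson and Voronin [10], a variant of which [13] underlies the MATLAB function `svdsketch`. Here $\mathtt{orth}$ returns the orthonormal factor of a thin QR factorization, and a Gaussian matrix has independent standard normal entries. In practice the loop stops when $\rho_t$ falls below a tolerance. We study the whole sequence $\rho_1,\dots,\rho_{L-1}$.

---

**Algorithm 1.1** The input is $A\in\mathbb R^{m\times n}$ of rank $n=Lb$, a block size $b$, and a number $q$ of power steps.

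1. $A_0=A$
2. **for** $t=0:L-1$ **do**
3. &emsp;Draw a Gaussian $\Omega_t\in\mathbb R^{n\times b}$ and set $Q_t=\mathtt{orth}(A_t\Omega_t)$.
4. &emsp;Repeat $q$ times: $Q_t=\mathtt{orth}(A_t\,\mathtt{orth}(A_t^TQ_t))$.
5. &emsp;Reorthonormalize $Q_t$ against $Q_0,\dots,Q_{t-1}$.
6. &emsp;$A_{t+1}=A_t-Q_t(Q_t^TA_t)$, $\quad\rho_{t+1}=\|A_{t+1}\|_F/\|A\|_F$
7. **end for**

---

Connolly, Higham, and Pranesh [3] analyze this algorithm under the model

$$\mathrm{fl}(x\ \mathrm{op}\ y)=(x\ \mathrm{op}\ y)(1+\delta),\qquad|\delta|\le u,\tag{1.1}$$

and under its probabilistic version, in which the $\delta$ are mean independent random variables of mean zero. Writing $\widehat\rho_t$ for the computed relative residual and $\rho_t$ for the exact one, they state that [3, eq. (3.5)]

$$\widehat\rho_t\le\rho_t+t\,u\,f(m,n,b),\tag{1.2}$$

where $f$ grows polynomially and does not depend on $q\ge1$. This bound motivates their mixed precision algorithm. Carson and Daužickaitė [2] split the error of the Nyström method into an exact part and a rounding part in a similar way, and Thanasis and Carson [12] use the fixed-rank bounds of [3] to select precisions. Those results involve no deflation, and our lower bounds do not apply to them.

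The derivation of (1.2) adds up the errors made in the individual blocks. Each is measured against the exact projector formed from the *computed* residual, whereas $\rho_t$ is defined by projectors formed from the *exact* residuals. For $q=0$ the blocked algorithm is mathematically equivalent to an unblocked one [10, Prop. 4.1]. For $q\ge1$ there is a feedback loop, because an error in $A_t$ changes the matrix whose powers select the next block.

Our aim is to determine how this feedback limits bounds of the form (1.2). We prove that, for $q$ above an absolute constant and $b\ge C\log n$, it can amplify an error by a constant factor per block while the residual decreases only by a factor $1-\Theta(1/q)$. Consequently, for such $q$, a bound of the form (1.2) with polynomial dimensional factors cannot contain a power of $u$ better than $u^{C/q}$. An exponent of order $1/q$ is familiar from the power scheme without orthonormalization [10, sect. 5.1]. Here it arises even when every orthonormalization is exact.

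The closest earlier work we know of is that of Liao, Kim, Barnum, and Kyrillidis [9] on inexact Hotelling deflation. They give gap-dependent *upper* bounds on eigenvector errors that grow at least exponentially with the number of deflations. We prove a *lower* bound, which holds with high probability and concerns the residual norm itself. In spirit it resembles the forward instability of the tridiagonal QR algorithm studied by Parlett and Le [11].

Section 2 describes the exact algorithm on our test matrices. Section 3 proves exponential growth to first order. Section 4 treats finite perturbations and deduces the lower bounds for floating-point arithmetic. Section 5 contains conclusions.

## 2. The algorithm in exact arithmetic.

Throughout, $n=Lb\ge2$ and $A$ has arbitrary singular vectors and the singular values

$$\sigma_j=\exp\Bigl(-\frac{dj}{2qb}\Bigr),\qquad j=1:n,\tag{2.1}$$

where $d\ge12$ is an absolute constant fixed in Lemma 2.2. We assume that

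$$q\ge C_0,\qquad b\ge C_0\log n,\tag{2.2}$$

and we write

$$\theta=e^{-d/q},\qquad M=(A^TA)^{-1},\qquad p=nq\,\kappa_2(A).$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A small constant $\varepsilon\in(0,1]$ is chosen after them, and the large constant $C_0$ is chosen last. In particular, $q\ge2d$ and $b\ge d$. An event holds *with high probability* (whp) if it fails with probability at most $C_\varepsilon n^2e^{-c_\varepsilon b}$. We will use $O(n)$ such events, so by (2.2) their total failure probability is at most $1/(4n)$.

We need three facts about a Gaussian matrix $G\in\mathbb R^{k\times l}$.

- **(G1)** If $\varphi$ is $\ell$-Lipschitz in the Frobenius norm, then $\Pr(|\varphi(G)-\mathbb E\varphi(G)|>x\ell)\le2e^{-x^2/2}$ and $\operatorname{Var}\varphi(G)\le\ell^2$ [1, Thms. 3.20, 5.6]. For $\varphi\ge0$, the mean is therefore within $\ell$ of $(\mathbb E\varphi(G)^2)^{1/2}$.
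- **(G2)** For fixed $X$, $\mathbb E\|XG\|_2\le\|X\|_F+\sqrt l\,\|X\|_2$ [6, Prop. 10.1].
- **(G3)** The $\min(k,l)$ singular values of $G$ lie in $[\,|\sqrt k-\sqrt l|-x,\ \sqrt k+\sqrt l+x\,]$ with probability at least $1-2e^{-x^2/2}$ [4, Thm. II.13].

By (G1), for fixed $X$ and $l\ge b/3$ we have whp

$$\tfrac12\sqrt l\,\|X\|_F\le\|XG\|_F\le2\sqrt l\,\|X\|_F.\tag{2.3}$$

We first express the algorithm as an iteration on subspaces. Let $\mathcal P(X)$ be the orthogonal projector onto the range of $X$. For $\Pi=VV^T$, with $[U\ V]$ orthogonal, put $N(\Pi)=V(V^TMV)^{-1}V^T$.

**Lemma 2.1.** *In exact arithmetic $A_t^TA_t=N(\Pi_t)$ almost surely, where*

$$\Pi_0=I,\qquad\Pi_{t+1}=\Pi_t-\mathcal P\bigl(N(\Pi_t)^q\Omega_t\bigr).\tag{2.4}$$

*Proof.* Suppose that $A_t=(I-\mathcal P(AU))A$, where $UU^T=I-\Pi_t$. In the basis $[U\ V]$, the only nonzero block of $A_t^TA_t$ is the Schur complement of $U^TA^TAU$, which equals $(V^TMV)^{-1}$. The range of $Q_t$ is that of $A_tX$, where $X=N(\Pi_t)^q\Omega_t$. It is orthogonal to the range of $AU$, and together they span the range of $A[U\ X]$. Since $U^TX=0$, the result follows by induction. ∎

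### 2.1. Singular values of the residual.

Fix $t\le L-4$, condition on the earlier steps, and write $\Pi_t=VV^T$ with $V\in\mathbb R^{n\times\nu}$, $\nu=n-tb$. Choose $V$ so that

$$H=\theta^tV^TMV=\operatorname{diag}(h_j),\qquad h_1\le\dots\le h_\nu,$$

and set $F=H^{-q}=\operatorname{diag}(f_j)$. The matrices $G=V^T\Omega_t$ and $\Gamma=U^T\Omega_t$ are independent and Gaussian. Let

$$Y=FG=QR,\qquad P=QQ^T,$$

where $QR$ is a thin QR factorization, and let $[Q\ Q_\perp]$ be orthogonal. Primes denote quantities at step $t+1$. By (2.4), we can take

$$U'=[U\ \ VQ],\qquad V'=VQ_\perp,\qquad H'=\theta Q_\perp^THQ_\perp.$$

We choose $Q_\perp$, without reference to $\Gamma$, so that $H'$ is diagonal and ordered.

Put $x_j=dj/b$. Cauchy's interlacing theorem gives $f_j\ge e^{-x_j}$. We call $\Pi_t$ *regular* if also

$$f_j\le e^{\eta_j-x_j}\ \text{ for all }j,\qquad\text{where }\ \eta_j=\begin{cases}d,&j\le b/4,\\ e^{-x_j/2},&j>b/4.\end{cases}$$

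Clearly $\Pi_0$ is regular.

Let $E=\operatorname{diag}(e^{-j/b})$. Let $\mathcal G$ be the set of $G$ for which $\|EG\|_2\le3\sqrt b$ and the submatrices formed by the first $\lfloor3b/4\rfloor$ rows and by the first $\lceil9b/8\rceil$ rows both have smallest singular value at least $\sqrt b/20$. By (G1)–(G3), $G\in\mathcal G$ whp.

**Lemma 2.2.** *If $d$ is large enough, $\Pi_t$ is regular, and $G\in\mathcal G$, then $\Pi_{t+1}$ is regular.*

*Proof.* In this proof $C$ does not depend on $d$. For $k>b/4$,

$$\|Y(k:\nu,:)\|_2\le C\sqrt b\,e^{-(d-1)k/b},\qquad\|R^{-1}\|_2\le Ce^{9d/8}/\sqrt b.\tag{2.5}$$

Let $j>b/4$. Since $d/8\le x_j/2$ and $j/b\le x_j/12$, the number $\xi=\|Q(b+j:\nu,:)\|_2^2$ is at most $Ce^{-5x_j/6}<1$.

Take a unit vector $z$ supported on the coordinates $b+j:\nu$, and let $y=(I-P)z$. Then $z^Ty=\|y\|_2^2\ge1-\xi$, so these coordinates carry at least a fraction $1-\xi$ of $\|y\|_2^2$. Hence

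$$\frac{y^THy}{y^Ty}\ge(1-\xi)h_{b+j}+\xi h_1\ge h_{b+j}^{1-\xi}h_1^{\xi}.$$

The multiples of these vectors $y$ form a subspace of the range of $Q_\perp$ of codimension $j-1$. The Courant–Fischer theorem gives $f_j'\le e^df_{b+j}(f_1/f_{b+j})^\xi$. As $\log(f_1/f_{b+j})\le2d+x_j\le9x_j$, we obtain, for large $d$,

$$\log f_j'+x_j\le e^{-d/2}\eta_j+Cx_je^{-5x_j/6}\le\eta_j.$$

Now let $j\le b/4$, and let $y$ be any unit vector with $Y^Ty=0$. Partitioning after row $\lfloor3b/4\rfloor$ gives $G_1^TF_1y_1=-Y_2^Ty_2$. By (2.5) and regularity, $\|Fy\|_2\le Ce^{-3d/4}$. Jensen's inequality gives $(y^THy)^{-q}\le\|Fy\|_2$. Therefore $f_j'\le Ce^{d/4}\le e^{3d/4}\le e^{\eta_j-x_j}$. ∎

We now fix $d$, so that constants may depend on it. In all one-step statements below, $\Pi_t$ is assumed regular.

Define $J=q(H-\theta I)=\operatorname{diag}(J_j)$. From $\theta\le h_j\le e^{x_j/q}$ we have

$$0\le J_j\le Ce^{j/b},\qquad J_j-J_i\ge e^{-1}\log(f_i/f_j)\quad(j\ge i).\tag{2.6}$$

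Also $h_j\le1+J_j/q$, so $f_j\ge e^{-J_j}$. By Jensen's inequality, every $X\ne0$ satisfies

$$\|F^2X\|_F\ge\|X\|_F\exp\bigl(-2\operatorname{trace}(X^TJX)/\|X\|_F^2\bigr).\tag{2.7}$$

On $\mathcal G$, writing $Q=(FE^{-1})(EG)R^{-1}$, we find that

$$\|R\|_2\le C\sqrt b,\qquad\|R^{-1}\|_2\le C/\sqrt b,\qquad\|(I+J)^2Q\|_2+\|F^{-1/2}Q\|_2\le C.\tag{2.8}$$

The update of $J$ is

$$J'=\theta Q_\perp^TJQ_\perp-\alpha I,\qquad\alpha=q\theta(1-\theta)\in[2,d].\tag{2.9}$$

Thus $J'Q_\perp^T=Q_\perp^T(\theta J-\theta JP-\alpha I)$. With $K=Q^TJQ_\perp$, it follows that on $\mathcal G$

$$\|(I+J')Q_\perp^TX\|\le C\|(I+J)X\|,\qquad\|K(I+J')\|_2\le C,\tag{2.10}$$

where the first inequality holds for all $X$, in both the 2-norm and the Frobenius norm.

### 2.2. The sample projector.

Let $B=(Y^TY)^{-1}$, $\beta=\operatorname{trace}(B)$, and $\Xi=GBG^T$, so that $P=F\Xi F$. On $\mathcal G$ we have $c\le\beta\le C$. The next lemma uses the standard device of deleting one row, which was applied to sketching projectors in [5].

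**Lemma 2.3.** *Whp, for all $i$ and all $j\ne i$,*

$$\begin{gathered}1-P_{ii}\ge c,\qquad|\Xi_{ii}-\beta(1-P_{ii})|\le\varepsilon,\qquad|\Xi_{ij}|\le\varepsilon,\\ \|PJ(I-P)e_i\|_2\ge cf_i.\end{gathered}\tag{2.11}$$

*Proof.* Let $g_i^T$ be row $i$ of $G$, and put $B_i=(Y^TY-f_i^2g_ig_i^T)^{-1}$. This matrix is independent of $g_i$, and by (G1)–(G3) its eigenvalues lie in $[c/b,C/b]$ whp. The Sherman–Morrison formula gives

$$1-P_{ii}=(1+f_i^2g_i^TB_ig_i)^{-1},\qquad Bg_i=(1-P_{ii})B_ig_i,$$

and $0\le\operatorname{trace}(B_i)-\beta\le\|B_i\|_2$. By (G1), $|g_i^TB_ig_i-\operatorname{trace}(B_i)|\le\varepsilon/2$ whp. Given the other rows, $g_i^TB_ig_j$ is normal with mean zero, and its variance is whp at most $C/b$. This proves the first three inequalities.

For the last, put $\Psi=F^2(J_iI-J)$ and $\Phi=G^T\Psi G$. The matrix $\Phi$ does not involve $g_i$, and $\|\Phi\|_2\le Cb(1+J_i)$ whp. By (2.6), the sets $\{J_j:j\le b\}$ and $\{J_j:2b<j\le3b\}$ are bounded by $C$ and separated by a gap of at least 2. Throughout one of them $|J_i-J_j|\ge c(1+J_i)$, so $\|\Psi\|_F\ge c\sqrt b(1+J_i)$.

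Split the columns of $G$ into two halves, and apply (2.3) twice to the off-diagonal block of $\Phi$. This gives $\|\Phi\|_F\ge cb\|\Psi\|_F$ whp. Consequently

$$\|\Phi B_i\|_F\ge c\sqrt b(1+J_i),\qquad\|\Phi B_i\|_2\le C(1+J_i),$$

and (G1) gives $\|\Phi B_ig_i\|_2\ge c\sqrt b$ whp. The claim follows from (2.8) and

$$Q^TJ(I-P)e_i=Q^T(J_iI-J)Pe_i=f_i(1-P_{ii})R^{-T}\Phi B_ig_i.\qquad∎$$

Let $\mathcal G_\varepsilon$ be the subset of $\mathcal G$ on which (2.11) holds. It is invariant under $G\mapsto\Sigma G$ for every $\Sigma=\operatorname{diag}(\pm1)$. This lets us obtain bounds by averaging over signs.

**Lemma 2.4.** *Let $\varphi$ satisfy $|\varphi|\le Cn$ on $\mathcal G_\varepsilon$ and be $Cb^{-1/2}$-Lipschitz on a set that contains $G$ whp. If the average of $\varphi(\Sigma G)$ over $\Sigma$ is at least $a$ for every $G\in\mathcal G_\varepsilon$, then $\varphi(G)\ge a-\varepsilon$ whp.*

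*Proof.* Apply (G1) to a Lipschitz extension of $\varphi$ from the given set. We obtain a number $a_0$ with $|\varphi(G)-a_0|\le\varepsilon/3$ whp. By invariance, the bound on $|\varphi|$, and (2.2),

$$a\le\mathbb E(\varphi(G)\mid G\in\mathcal G_\varepsilon)\le a_0+2\varepsilon/3.\qquad∎$$

To check the Lipschitz condition, take two matrices in $\mathcal G$ at Frobenius distance $r$. The identity $B-\widetilde B=B(\widetilde B^{-1}-B^{-1})\widetilde B$ gives, for $Y^+=BY^T$,

$$\|Y^+-\widetilde Y^+\|_F\le Cr/b,\qquad\|P-\widetilde P\|_F\le Cr/\sqrt b,\qquad|\beta-\widetilde\beta|\le Cr/b.\tag{2.12}$$

For fixed $X$, the sign averages of $\|(I-P)X\|_F^2$ and $\|PJ(I-P)X\|_F^2$ are sums of the squared row norms of $X$, with weights $1-P_{ii}$ and $\|PJ(I-P)e_i\|_2^2$, respectively. Lemmas 2.3 and 2.4 therefore give, whp,

$$\|Q_\perp^TX\|_F\ge c\|X\|_F,\qquad\|KQ_\perp^TX\|_F^2\ge c\|FX\|_F^2-\varepsilon\|X\|_F^2.\tag{2.13}$$

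## 3. First order error analysis.

An infinitesimal perturbation of $\Pi_t$ is described by $Z\in\mathbb R^{\nu\times tb}$ through

$$\dot U=VZ,\qquad\dot V=-UZ^T,\qquad\dot\Pi=-(VZU^T+UZ^TV^T).\tag{3.1}$$

Put $\Theta=q\theta^tZU^TMV$. Then $\dot G=-Z\Gamma$ and $\dot H=-(\Theta+\Theta^T)/q$. The divided difference formula for the derivative of a matrix function [7, Thm. 3.11] gives

$$\dot F_{ij}=\phi_{ij}(\Theta+\Theta^T)_{ij},\qquad\phi_{ij}=\int_0^1\bigl(h_i+x(h_j-h_i)\bigr)^{-q-1}\,dx.$$

For $j\ge i$ we have $f_j^{1+1/q}\le\phi_{ij}\le Cf_i$ and $(J_j-J_i)\phi_{ij}=f_i-f_j$. Hence

$$cf_i^2f_j^2\le\phi_{ij}\le\frac{C}{1+\max(J_i,J_j)}.\tag{3.2}$$

Differentiating $U'=[U\ VQ]$ and using $Q_\perp^T\dot Q=Q_\perp^T\dot YR^{-1}$, we obtain the linearized step

$$\begin{gathered}Z'=[\,Q_\perp^TZ\ \ X\,],\qquad\Theta'=\theta(Q_\perp^T\Theta Q_\perp+XK),\\ X=Q_\perp^T(\dot FG-FZ\Gamma)R^{-1}.\end{gathered}\tag{3.3}$$

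From now on $X$ denotes this matrix.

A step removes the part $PZ$ of the error and creates the new part $X$. We will see that the term $FZ\Gamma$ restores, to leading order, all the squared norm that is removed, while the feedback term $\dot FG$ adds to it. To follow these effects we use four quadratic forms in $Z$:

$$\begin{aligned}T&=\|Z\|_F^2,\qquad S=\|Z\|_F^2+\|\Theta\|_F^2,\qquad D=\|\operatorname{off}(F^2(\Theta+\Theta^T)F^2)\|_F^2,\\ W&=\operatorname{trace}\bigl(Z^T(J+\gamma I)Z\bigr)+\operatorname{trace}\bigl(\Theta(J+\gamma I)\Theta^T\bigr).\end{aligned}$$

Here $\operatorname{off}$ sets the diagonal to zero, and $\gamma$ is a constant chosen in Lemma 3.3. Note that $D\le CS$.

### 3.1. Analysis of one block.

In this subsection $Z$ is fixed before $\Omega_t$ is drawn.

**Lemma 3.1.** *There is a constant $c_1>0$ such that, whp,*

$$\|(I+J')X\|_F^2\le CS,\qquad S'\le CS,\qquad T'\ge T+2c_1D-\varepsilon S.$$

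*Proof.* Normalize so that $S=1$. By (2.6) and (3.2), $\|(I+J)\dot F\|_F$ and $\|(I+J)FZ\|_F$ are at most $C$. The first two inequalities follow from (2.3), (2.8), and (2.10).

We have $T'-T=\|X\|_F^2-\|PZ\|_F^2$. For fixed $G\in\mathcal G$, the function $\|X\|_F$ is $Cb^{-1/2}$-Lipschitz in $\Gamma$. So $T'-T$ is whp within $\varepsilon$ of its mean over $\Gamma$, which is

$$\varphi(G)=\|(I-P)\dot FGY^+\|_F^2+\beta\|(I-P)FZ\|_F^2-\|PZ\|_F^2.$$

By (2.12), $\varphi$ is $Cb^{-1/2}$-Lipschitz on the part of $\mathcal G$ where $\|\dot FG\|_F\le2\sqrt b\|\dot F\|_F$. On $\mathcal G_\varepsilon$ we have $\|GY^+\|_F^2=\operatorname{trace}(\Xi)\le Cn$, so $|\varphi|\le Cn$.

Now let $G\in\mathcal G_\varepsilon$ and average over signs. The last two terms of $\varphi$ contribute

$$\sum_if_i^2\bigl(\beta(1-P_{ii})-\Xi_{ii}\bigr)\|Z(i,:)\|_2^2\ge-C\varepsilon.$$

In the first term, changing signs amounts to replacing $\dot F$ by $\Sigma\dot F\Sigma$. The products $\Sigma_{ii}\Sigma_{jj}$, $i<j$, are orthonormal and have mean zero. The average of this term is therefore at least

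$$\sum_{i<j}\dot F_{ij}^2\bigl((1-P_{ii})\Xi_{jj}+(1-P_{jj})\Xi_{ii}-2f_if_j\Xi_{ij}^2\bigr).$$

For small $\varepsilon$, each bracket is at least $c$, by (2.11). By (3.2), the sum is at least $2c_1D$. Lemma 2.4 completes the proof, after rescaling $\varepsilon$. ∎

The next lemma shows that an error in the dominant directions produces a gain at the following step.

**Lemma 3.2.** *For each constant $\lambda>0$ there is $c_2=c_2(\lambda)>0$ such that, if $\|FZ\|_F^2\ge\lambda S$, then $D'\ge c_2S$ whp.*

*Proof.* Let $S=1$. By (2.13), $\|Q_\perp^TFZ\|_F\ge c\sqrt\lambda$ whp. By (2.11), $\|K\|_F^2\ge c\sum_if_i^2\ge cb$, so $\|K^TR^{-T}\|_F\ge c$. The products of $J'$ with $Q_\perp^TFZ$ and with $K^TR^{-T}$ have Frobenius norm at most $C$, by (2.10). Hence (2.7) shows that

$$X_1=F'^2Q_\perp^TFZ,\qquad X_2=F'^2K^TR^{-T}$$

satisfy $\|X_1\|_F\ge c(\lambda)$ and $\|X_2\|_F\ge c$. Also $\|X_1\|_2\le C$ and $\|X_2\|_2\le C/\sqrt b$.

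Given $G$, the matrix $F'^2\Theta'F'^2$ is a fixed matrix minus $\theta X_1\Gamma X_2^T$. Let $v_i^T$ and $w_i^T$ be the rows of $X_1$ and $X_2$. The $(i,j)$ entry of $X_1\Gamma X_2^T+X_2\Gamma^TX_1^T$ has variance

$$\|v_i\|_2^2\|w_j\|_2^2+\|v_j\|_2^2\|w_i\|_2^2+2(v_i^Tv_j)(w_i^Tw_j).$$

Summed over all $i$ and $j$, the last term gives $2\|X_1^TX_2\|_F^2\ge0$. Subtracting the diagonal contributions, we obtain

$$\mathbb E_\Gamma D'\ge\theta^2\|X_1\|_F^2\bigl(2\|X_2\|_F^2-4\|X_2\|_2^2\bigr)\ge c(\lambda).$$

Since $\sqrt{D'}$ is $Cb^{-1/2}$-Lipschitz in $\Gamma$, the result follows from (G1). ∎

An error can also lie in directions that the algorithm has not yet reached. The form $W$ records the progress made towards them.

**Lemma 3.3.** *There are constants $\gamma,C_1>0$ such that $W'\le W-S/2+C_1\|X\|_F^2$ whp.*

*Proof.* For any vector $y$, (2.9) gives

$$\begin{aligned}y^TQ_\perp(J'+\gamma I)Q_\perp^Ty&\le y^T(I-P)J(I-P)y+(\gamma-2)\|(I-P)y\|_2^2\\&\le y^TJy+3\|JP\|_2\|y\|_2\|Py\|_2+(\gamma-2)(\|y\|_2^2-\|Py\|_2^2)\\&\le y^T(J+\gamma I)y-\|y\|_2^2,\end{aligned}$$

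provided that $\gamma\ge2+\frac94\|JP\|_2^2$. By (2.8), an absolute constant $\gamma$ suffices.

Apply this inequality to the columns of $Z$ and the rows of $\Theta$. By (2.10) and Lemma 3.1, the terms of $W'$ that involve $X$ total at most $C\sqrt S\|X\|_F$. Thus $W'\le W-S+C\sqrt S\|X\|_F$, which implies the result. ∎

We combine the three lemmas by means of an indefinite quadratic form that increases at each step. This is a classical method in hyperbolic dynamics [8]. Define

$$\Lambda=T+c_1D-\mu W.$$

**Lemma 3.4.** *For every sufficiently small constant $\mu>0$, we have $\Lambda'\ge\Lambda+\mu S/8$ whp.*

*Proof.* By (2.8),

$$\|PZ\|_F^2\le C\|F^{1/2}Z\|_F^2\le C\|FZ\|_F\|Z\|_F.$$

Choose $\lambda$ so that $\|FZ\|_F^2<\lambda S$ implies $C_1\|PZ\|_F^2\le S/4$. Require $\mu C_1\le\min(1/2,c_1c_2(\lambda))$ and $\varepsilon\le\mu/8$.

Lemma 3.1 gives $c_1D\le(T'-T+\varepsilon S)/2$ and $T'-T\ge-\varepsilon S$. Using $\|X\|_F^2=T'-T+\|PZ\|_F^2$ in Lemma 3.3, we find

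$$\begin{aligned}\Lambda'-\Lambda&\ge(\tfrac12-\mu C_1)(T'-T)-\tfrac12\varepsilon S+c_1D'+\mu(\tfrac12S-C_1\|PZ\|_F^2)\\&\ge-\varepsilon S+c_1D'+\mu(\tfrac12S-C_1\|PZ\|_F^2).\end{aligned}$$

If $\|FZ\|_F^2<\lambda S$, the last term is at least $\mu S/4$. Otherwise Lemma 3.2 gives $c_1D'\ge\mu C_1\|PZ\|_F^2$. The claim follows in both cases. ∎

### 3.2. Propagation through many blocks.

Subscripts on $Z,T,S,D,W,\Lambda$ now indicate the step. We first find a perturbation for which $\Lambda$ starts positive.

**Lemma 3.5.** *If $\mu$ is small enough, there is a nonrandom index $i$ such that the perturbation $\dot\Omega_0=e_ie_1^T$ gives $S_1\le C$ and $\Lambda_1\ge c/n^2$ whp.*

*Proof.* At $t=0$, the vectors $V^Te_i$ form an orthonormal basis. Since $\|F\|_F^2\ge cb$ and $\|(I+J)F\|_F^2\le Cb$, averaging over $i$ shows that one of them, say $z$, satisfies

$$\|(I+J)Fz\|_2^2+1/n\le C\|Fz\|_2^2.$$

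For this index, $Z_1=Q_\perp^TFz\,e_1^TR^{-1}$ and $\Theta_1=\theta Z_1K$. By (2.8), (2.10), and (2.13), we have $c/n^2\le T_1\le S_1\le C$ and $W_1\le CT_1$ whp. So $\Lambda_1\ge T_1/2$ for small $\mu$. ∎

We fix $\mu$ and $i$. Lemmas 3.1 and 3.4 give the following inequalities, in which we have left some slack for use in section 4:

$$\Lambda_{k+1}\ge\Lambda_k+\frac{\mu}{16}S_k,\qquad T_{k+1}\ge T_k+c_1D_k-2\varepsilon S_k,\qquad S_{k+1}\le C_2S_k.\tag{3.4}$$

Since $\Lambda_k\le CS_k$, a positive $\Lambda_k$ grows by a factor of at least $1+c$ at each step. It remains to show that this growth is visible in the residual norm.

**Lemma 3.6.** *Let $3\le t\le L-4$, let $\Pi_t$ be regular, and let $Z_{t-2},Z_{t-1},Z_t$ be determined before $\Omega_t$ is drawn. Suppose that $\Lambda_{t-2}>0$ and that (3.4) holds for $k=t-2,t-1$. Then, with conditional probability at least $1-1/(2n)$, the derivative of $\rho_{t+1}^2$ in the direction $Z_t$ has modulus at least $p^{-C}S_{t-2}^{1/2}$.*

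*Proof.* Normalize so that $S_{t-2}=1$. By (3.4),

$$\mu/16\le\Lambda_{t-1}\le T_{t-1}+c_1D_{t-1}\le T_t+2\varepsilon C_2.$$

For $\varepsilon\le\mu/(64C_2)$, this gives $T_t\ge\mu/32$. Since $\Lambda_t>0$ and $S_t\le C_2^2$, we also have $W_t\le C$. With $Z=Z_t$, (2.7) gives $\|F^2Z\|_F\ge c$. By (2.13), for small $\varepsilon$ we have $\|KQ_\perp^TFZ\|_F\ge c$ whp.

By Lemma 2.1, $\|A_{t+1}\|_F^2=\theta^{t+1}\operatorname{trace}(H'^{-1})$, whose derivative is

$$\frac{2\theta^{t+1}}q\operatorname{trace}(H'^{-2}\Theta').$$

Given $G$, the trace is a normal random variable with standard deviation

$$\theta\|R^{-1}KH'^{-2}Q_\perp^TFZ\|_F.$$

Now $|h_j'^{-2}-1|\le C(1+J_j')/q$, so $\|K(H'^{-2}-I)\|_2\le C/q$ by (2.10). As $q\ge C_0$, the standard deviation is at least $c/\sqrt b$. Whatever its mean, the trace has modulus less than $n^{-3}$ with probability at most $C\sqrt b/n^3$. Finally, $\theta^{t+1}\ge\kappa_2(A)^{-2}$ and $\|A\|_F^2\le n$. ∎

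Starting from Lemma 3.5, applying Lemma 2.2 and (3.4) at each step, and finishing with Lemma 3.6 gives the following result.

**Theorem 3.7.** *Assume (2.1) and (2.2), and let $i$ be the index in Lemma 3.5. For each $t$ with $4\le t\le L-3$, with probability at least $1-1/n$,*

$$\left|\frac{\partial\rho_t}{\partial(\Omega_0)_{i1}}\right|\ge\frac{e^{ct}}{(nq\,\kappa_2(A))^{C}}.$$

Since $\kappa_2(A)\le e^{dL/(2q)}$, for fixed large $q$ and $t=L-3$ the bound is $n^{-O(1)}e^{\Omega(L)}$. With $b$ of order $\log n$, it is $\exp(\Omega(n/\log n))$.

## 4. Lower bounds for rounding errors.

### 4.1. Finite perturbations.

The growth continues until the error is inverse polynomial in $p$, even if it starts exponentially small in $L$.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Assume (2.1) and (2.2), and let $i$ be the index in Lemma 3.5. Let $\widetilde\rho_t$ be produced by Algorithm 1.1 in exact arithmetic with $\Omega_0$ replaced by $\Omega_0+se_ie_1^T$ and all other test matrices unchanged. The scalar $s$ may be random, provided that $(\Omega_0,s)$ is independent of $(\Omega_1,\Omega_2,\dots)$. Then, outside an event of probability at most $1/n$,*

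$$ne^{-c_0L}\le|s|\le p^{-C_0}\tag{4.1}$$

*implies*

$$p^{-C_0}\le\max_{t<L}|\widetilde\rho_t-\rho_t|\le C_0|s|^{c_0/q}.\tag{4.2}$$

*Proof.* We first bound the error in linearizing one step. Extend $\theta^{-t}N(\Pi)$ to symmetric matrices near $\Pi_t$ by

$$\mathcal N(\Pi)=\Pi(\theta^t\Pi M\Pi+I-\Pi)^{-1}\Pi.$$

Suppose that $\Pi_t$ is regular, $G\in\mathcal G$, and $\|\Omega_t\|_2\le3\sqrt n$, the last condition holding whp by (G3). At $\Pi_t$, the inverse in this formula and $\mathcal N$ both have 2-norm at most $e^{d/q}$. Also $\|M\|_2\le p^2$.

On a ball of radius $p^{-C}$ about $(\Pi_t,\Omega_t)$, the inverse therefore remains bounded, $\|\mathcal N\|_2\le e^{(d+1)/q}$, and $\sigma_{\min}(\mathcal N^q\Omega)\ge c$. In particular, all powers of $\mathcal N$ up to the $q$th are bounded by $C$. By the product rule, the map (2.4) has first and second derivatives bounded by $p^C$ on this ball. Since $\Pi_{t+1}$ is regular too, the same holds for $\rho_t^2$ and $\rho_{t+1}^2$ on a ball of the same form.

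Let $\widetilde\Pi_t$ be the perturbed projectors, and define

$$\Delta_t=\widetilde\Pi_t-\Pi_t,\qquad r_t=\|\Delta_t\|_F,\qquad Z_t=-V^T\Delta_tU,$$

using the bases of the unperturbed run. The identity $\Delta_t=\Pi_t\Delta_t+\Delta_t\Pi_t+\Delta_t^2$ shows that $\Delta_t$ differs from the tangent vector (3.1) defined by $Z_t$ by at most $r_t^2$. Thus $r_t^2/4\le T_t\le r_t^2$ when $r_t\le1/2$.

By Taylor's theorem, if $t\ge1$ and $r_t\le p^{-C}$, then

$$r_{t+1}\le p^Cr_t,\qquad\|Z_{t+1}-Z_t'\|_F\le p^Cr_t^2,$$

where $Z_t'$ is given by (3.3). Each of our quadratic forms has norm at most $p^C$, so its values at $Z_{t+1}$ and $Z_t'$ differ by at most $p^Cr_tS_t$. The matrix $Z_t$ is independent of $\Omega_t$. It follows that there is a constant $C_3$ such that, whenever $r_t\le p^{-C_3}$, we have $r_{t+1}\le1/2$ and (3.4) holds for $k=t$ whp. We assume from now on that all these events occur.

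Let $\zeta=p^{-C_4}$, where $C_4$ is sufficiently large compared with the exponents introduced so far, and take $C_0\ge2C_4$. Assume (4.1), so that $|s|\le\zeta^2$. Lemma 3.5 and Taylor's theorem give

$$r_1^2\le4S_1\le Cs^2,\qquad\Lambda_1\ge cs^2/n^2.$$

Let $\tau$ be the first $t$ with $S_t>\zeta^2$. By induction, $r_t^2\le4S_t\le C\zeta^2$ and (3.4) holds for all $1\le t\le\min(\tau+2,L-4)$.

Before time $\tau$, the quantity $\Lambda_t$ grows geometrically but is at most 1. This can last for at most $C\log(n/|s|)\le Cc_0L$ steps. For small $c_0$ we conclude that $\tau\le L/2$. Since (4.1) forces $L$ to be large, $\tau+2\le L-4$.

Apply Lemma 3.6 at the stopping time $t=\tau+2$. Except with probability $1/(2n)$,

$$|\widetilde\rho_{\tau+3}^{\,2}-\rho_{\tau+3}^2|\ge p^{-C}\zeta-p^C\zeta^2\ge2\zeta^2.$$

Both relative residuals are at most 1, so the lower bound in (4.2) follows.

For the upper bound, $\zeta^2<S_\tau\le C^\tau s^2$ gives $\tau\ge c\log(1/|s|)$. For $t\le\tau$,

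$$|\widetilde\rho_t-\rho_t|\le(p^C\zeta)^{1/2}\le1/p\le\theta^{\tau/2}.$$

Regularity gives $h_j^{-1}\le e^{d/q}\sigma_j^2$, and hence $\rho_\tau\le C\theta^{\tau/2}$. Both residual sequences are nonincreasing, so for all $t$ their difference is at most $C\theta^{\tau/2}\le C|s|^{c/q}$. ∎

### 4.2. Floating-point arithmetic.

We now take $s$ to be caused by rounding. In the next theorem $\rho_t$ refers to exact arithmetic with the exact Gaussian test matrices, and underflow and overflow are excluded.

**Theorem 4.2.** *There are absolute constants $q_0,u_0,c,C>0$ such that the following holds whenever $0<u\le u_0$ and $q_0\le q\le\log(1/u)$. There are a block size $b=\Theta(\log\log(1/u))$ and a diagonal matrix $A$ of order $n=\Theta(b\log(1/u))$, with $\kappa_2(A)\le u^{-C/q}$, for which both statements below are true.*

*(a) There is a choice of rounding errors in (1.1), all zero except one, which has mean zero and is independent of the test matrices, such that*

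$$\Pr\Bigl(\max_{t<L}(\widehat\rho_t-\rho_t)\ge n^{-C}u^{C/q}\Bigr)\ge\frac12-\frac2n.$$

*For the same choice, with probability at least $1-2/n$,*

$$n^{-C}u^{C/q}\le\max_{t<L}|\widehat\rho_t-\rho_t|\le Cu^{c/q}.$$

*(b) Let $\mathrm{fl}$ denote entrywise binary round to nearest with unit roundoff $u$. Consider any implementation that uses $\Omega_0$ only through $\mathrm{fl}(\Omega_0)$, or only through $\mathrm{fl}(A\Omega_0)$. However the remaining operations are performed,*

$$\Pr\Bigl(\max_{t<L}|\widehat\rho_t-\rho_t|\ge n^{-C}u^{C/q}\Bigr)\ge1-\sqrt{2/n}.$$

*Proof.* We may assume $c_0\le1$. Take

$$L=\lceil(3/c_0)\log(1/u)\rceil,\qquad b=\lceil2C_0\log L\rceil,\qquad A=\operatorname{diag}(\sigma_j).$$

For large $q_0$ and small $u_0$, the assumptions (2.2) hold, $ne^{-c_0L}\le u^2$, and $\kappa_2(A)\le u^{-C/q}$. As $q\le n$, we also have

$$p^{-C_0}\ge2n^{-C}u^{C/q}\ge u^{1/2}.$$

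So (4.1) holds whenever $u^2\le|s|\le u^{1/2}$. Write $\omega=(\Omega_0)_{i1}$. Except with probability $O(u^{1/2})$, we have $u^{1/2}\le|\omega|\le u^{-1/4}$.

(a) Let the only error occur in the product $a_{ii}\omega$, with

$$1+\delta=\begin{cases}1+u&\text{with probability }1/(2+u),\\(1+u)^{-1}&\text{with probability }(1+u)/(2+u).\end{cases}$$

Then $|\delta|\le u$ and $\mathbb E\delta=0$. The computation is the exact one with $\omega$ replaced by $\widetilde\omega=\omega(1+\delta)$. Theorem 4.1, with $s=\omega\delta$, gives the second assertion.

The distributions of $(\omega,\widetilde\omega)$ and $(\widetilde\omega,\omega)$ are at total variation distance $O(u)$. Indeed, the two probabilities above differ by $O(u)$, and scaling a normal variable by $1+O(u)$ changes its distribution by $O(u)$. Hence a positive discrepancy and a negative discrepancy of the required size have probabilities differing by $O(u)$. These probabilities sum to at least $1-2/n$, which proves the first assertion.

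(b) Let $a=1$ or $a=a_{ii}$, according to the implementation. Condition on $\mathrm{fl}(a\omega)$, on all other entries of the test matrices, and on any internal randomness. This determines every $\widehat\rho_t$. Let $\pi$ be the conditional probability that $\max_t|\widehat\rho_t-\rho_t|<p^{-C_0}/2$.

Draw $\widetilde\omega$ independently from the conditional distribution of $\omega$. For $|\omega|$ in the range above, this distribution lies on an interval of length of order $u|\omega|$, and its density varies there by a bounded factor. Thus $s=\widetilde\omega-\omega$ satisfies $u^2\le|s|\le u^{1/2}$ except with probability $O(u^{1/2})$.

The exact runs with $\omega$ and $\widetilde\omega$ are conditionally independent and identically distributed. If both stay within $p^{-C_0}/2$ of the computed sequence, they differ from each other by less than $p^{-C_0}$. Theorem 4.1 therefore gives

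$$(\mathbb E\pi)^2\le\mathbb E\pi^2\le1/n+O(u^{1/2})\le2/n.\qquad∎$$

Part (a) shows that (1.2) fails under both models of rounding error, for every polynomially bounded $f$. Theorem 3.7 shows that the exponential growth is already present in the first order term. The failure is not caused by a residual near the roundoff level, since $\rho_t\ge1/p\ge u^{1/2}$ for all $t<L$. Table 4.1 summarizes two regimes.

**Table 4.1.** *The examples of Theorem 4.2(a) as $u\to0$.*

| Power steps | $\kappa_2(A)$ | Excess allowed by (1.2) | Excess attained with probability $\frac12-o(1)$ or more |
|---|---|---|---|
| fixed $q\ge q_0$ | $\le u^{-C/q}$ | $u\log^{O(1)}(1/u)$ | $u^{\Theta(1/q)}$ |
| $q=\lfloor\log(1/u)\rfloor$ | $O(1)$ | $u\log^{O(1)}(1/u)$ | $\ge\log^{-O(1)}(1/u)$ |

The second row shows that (1.2) cannot be repaired by multiplying $f$ by a polynomial in $q$ and $\kappa_2(A)$. In that example, of order $n/\log n$ bits of precision do not suffice to reproduce the exact residual norms to within $n^{-C}$.

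## 5. Concluding remarks.

Power iteration combined with deflation can make a randomized low rank approximation exponentially sensitive to a single rounding error. This happens with high probability for every matrix with the singular values (2.1), when $q$ exceeds an absolute constant and $b\ge C_0\log n$. For such $q$, a general bound with polynomial dimensional factors that compares computed and exact runs cannot have a better power of $u$ than $u^{C/q}$. For our examples, an exponent of order $1/q$ is attained.

These results do not say that the computed approximation is poor. In Theorem 4.2(a) it is an exact output of the algorithm for test matrices with almost the Gaussian distribution. They show that an $O(u)$ analysis valid for all $q$ needs a different reference quantity, such as an a priori error bound or the distribution of the exact error.

Three questions remain open. First, our threshold $q_0$ is large and unoptimized, and the proof does not cover the common choices $q=1,2$ or a fixed small block size. Second, for round to nearest we bound the modulus of $\widehat\rho_t-\rho_t$ but do not determine its sign. Third, we do not know whether an upper bound of order $u^{c/q}$, with polynomial dimensional factors, holds for every matrix.
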